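\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\begin{document}
\title{\sffamily Non-Euclidean cycles of periodic projections\\
are as hard to find as Brouwer fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
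\maketitle

\begin{abstract}
\noindent
The cycles of the method of periodic projections solve a convex
minimization problem when there are two sets and also, if the
functional may depend on the sets, when the space is a Hilbert space.
We show that this structure collapses beyond these two cases. For
$p\neq2$, every Lipschitz self-map of a compact convex subset of
$\RR^d$ is exactly a product of three metric projections in
$\ell_p^{2d+1}$. Finding an approximate cycle of $m$ polytopes in
$\ell_p^n$ takes polynomial time if $m=2$ or $p=2$, and is
PPAD-complete otherwise. In the latter case we also prove,
unconditionally, that an algorithm which accesses the sets by
minimizing smooth strictly convex functions over their product needs
exponentially many minimizations. Both lower bounds extend to direct
sums of any smooth strictly convex non-Euclidean norm.
\end{abstract}

\section{Introduction}

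In what follows $X$ is a smooth and strictly convex real Banach
space, for instance $\ell_p^n=(\RR^n,\|\cdot\|_p)$ with
$1<p<+\infty$. The G\^ateaux gradient of $\|\cdot\|^2/2$ is denoted by
$J\colon X\to X^*$. It is homogeneous, injective, and
norm-to-weak$^*$ continuous. Each nonempty compact convex set
$C\subset X$ has a continuous nearest point map $P_C$, and
\begin{equation}
\label{e:proj}
y=P_Cx\quad\Leftrightarrow\quad y\in C\;\text{ and }\;
(\forall c\in C)\;\;\pair{J(y-x)}{c-y}\geq0.
\end{equation}
Given $m\geq2$ such sets $C_1,\ldots,C_m$, with projections
$P_1,\ldots,P_m$, the method of periodic projections applies
$P_m,P_{m-1},\ldots,P_1$ in turn and then starts again. Its stationary
regimes are the following objects.

\begin{definition}
Let $\varepsilon\geq0$. An \emph{$\varepsilon$-cycle} is a point
$(y_1,\ldots,y_m)\in C_1\times\cdots\times C_m$ such that, with
indices taken modulo $m$,
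\begin{equation}
(\forall i\in\{1,\ldots,m\})\quad
\|y_i-P_iy_{i+1}\|\leq\varepsilon.
\end{equation}
A \emph{cycle} is a $0$-cycle. The set $\cyc(C_1,\ldots,C_m)$ of
cycles is nonempty by Schauder's theorem.
\end{definition}

For $m=2$, the cycles are the minimizers of $\|y_1-y_2\|$ over
$C_1\times C_2$. This was observed in Hilbert spaces by Cheney and
Goldstein \cite{CG}, and it follows from \eqref{e:proj} in every space
$X$. For $m\geq3$, Gubin, Polyak, and Raik \cite{GPR} proved in 1967
that the iterates still approach a cycle if $X$ is a Hilbert space.
Whether that cycle is optimal in some sense remained unclear until
Baillon, Combettes, and Cominetti \cite{BCC} showed that no single
function $\Phi\colon X^m\to\RR$ has the cycles as its minimizers over
$C_1\times\cdots\times C_m$ for all choices of the sets. See \cite{CZ}
for a survey of the inconsistent feasibility problem.

The theorem of \cite{BCC} concerns functionals chosen before the sets
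are known, and it leaves a good deal of convexity in place. In a
Hilbert space, \eqref{e:proj} turns the cycle equations into a
monotone variational inequality, a structure which led in \cite{ABRW}
to the solution of the geometry conjecture. The associated gap
function \cite{Aus} is
\begin{equation}
\label{e:gap}
\Phi(y)=\sum_{i=1}^m\max_{c\in C_i}\pair{y_{i+1}-y_i}{c-y_i}
=\frac12\sum_{i=1}^m\|y_i-y_{i+1}\|^2
+\sum_{i=1}^m\max_{c\in C_i}\pair{y_{i+1}-y_i}{c}.
\end{equation}
It is convex, and on $C_1\times\cdots\times C_m$ it is nonnegative and
vanishes exactly at the cycles. Thus the search for a cycle belongs to
convex optimization for two sets in any norm, and for any number of
sets in a Hilbertian norm. It is natural to ask whether these facts
are instances of a common principle.

\begin{question}
\label{q:1}
Let $m\geq3$ and suppose that $X$ is not a Hilbert space. Are the
cycles the minimizers over $C_1\times\cdots\times C_m$ of a convex
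function that may depend on the sets? Failing that, can an approximate
cycle be obtained from a moderate number of convex minimizations over
this product, or by any efficient procedure?
\end{question}

Several Hilbertian tools are known to be unavailable here. In
dimension at least three, the nonexpansiveness of the projections
\cite{Phe} and von Neumann's theorem on two subspaces \cite{Sti} each
characterize Hilbert spaces; see \cite{BL} for recent work in
$\ell_p^n$. In Hadamard spaces, periodic projections can fail to be
asymptotically regular \cite{LP}. These results concern one particular
iteration, and the first two already apply to one or two sets, where
the cycle problem is convex. They do not decide Question~\ref{q:1}.
Nor does the PPAD-completeness of general concave games \cite{PVZ}.
Cycles are indeed Nash equilibria, but of a very special game, in
which each player only wants to be near the next one. (The class PPAD
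\cite{Pap} consists of the search problems that reduce in polynomial
time to finding an approximate Brouwer fixed point.)

We answer Question~\ref{q:1} in the negative. In Section~\ref{sec:2} we
show that, in dimension at least three, a convex description always
exists only in Hilbert spaces. In Section~\ref{sec:3} we prove that,
in $\ell_p$ with $p\neq2$, three projections reproduce any Lipschitz
dynamical system on a compact convex subset of $\RR^d$. The main
results are in Section~\ref{sec:4}: for direct sums of any
non-Euclidean norm, finding an approximate cycle requires
exponentially many convex minimizations, and it is PPAD-hard for
explicitly given polytopes. Section~\ref{sec:5} supplies the
algorithms that complete the classification in $\ell_p^n$.

It will suffice to construct examples with three sets. Indeed, if
$C_3=C_4=\cdots=C_m$, the cycles are the points
$(y_1,y_2,y_3,\ldots,y_3)$ with $(y_1,y_2,y_3)\in\cyc(C_1,C_2,C_3)$,
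and the first three entries of an $\varepsilon$-cycle form an
$(m-2)\varepsilon$-cycle of $(C_1,C_2,C_3)$.

\section{Convex descriptions of the cycles}
\label{sec:2}

In a Hilbert space, the images under $J$ of the three sides of a
triangle add up to zero. In other spaces they can be linearly
independent. This is a form of Kakutani's theorem \cite{Kak}, which
states that a real normed space of dimension at least $3$ is an inner
product space if each of its two-dimensional subspaces is the range of
a linear projection of norm one. Arguments of this kind are classical
in the study of Chebyshev centers \cite{Kle}.

\begin{lemma}
\label{l:triangle}
Suppose that $\dim X\geq3$ and that $X$ is not a Hilbert space. Then
there exist $a_1,a_2,a_3\in X$ such that $J(a_1-a_2)$, $J(a_2-a_3)$,
and $J(a_3-a_1)$ are linearly independent.
\end{lemma}
\begin{proof}
Suppose not, and let $V$ be a two-dimensional subspace with basis
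$(u,v)$. Since $J$ is injective and homogeneous, $Ju$ and $Jv$ are
linearly independent. Applying the assumption to the triangles
$(\lambda u+\mu v,\mu v,0)$, we get
$J(V)\subset\operatorname{span}\{Ju,Jv\}$. Set
$Z=\ker Ju\cap\ker Jv$. Then
\begin{equation}
(\forall y\in V)(\forall z\in Z)\quad
\|y\|^2=\pair{Jy}{y+z}\leq\|y\|\,\|y+z\|.
\end{equation}
Hence $V\cap Z=\{0\}$, so that $X=V\oplus Z$, and the projection onto
$V$ along $Z$ has norm one. By Kakutani's theorem $X$ is a Hilbert
space, a contradiction.
\end{proof}

\begin{theorem}
\label{t:hilbert}
Suppose that $\dim X\geq3$ and let $m\geq3$. The following are
equivalent, where $(C_1,\ldots,C_m)$ ranges over the families of
nonempty compact convex subsets of $X$.
\begin{enumerate}
\item $X$ is a Hilbert space.
\item For every family there is a convex function
$\Phi\colon X^m\to\RR$ whose set of minimizers over
$C_1\times\cdots\times C_m$ is $\cyc(C_1,\ldots,C_m)$.
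\item For every family, $\cyc(C_1,\ldots,C_m)$ is connected.
\item For every family with a common point, all cycles satisfy
$y_1=\cdots=y_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) follows from \eqref{e:gap}, and
(ii)$\Rightarrow$(iii) is clear.

(i)$\Rightarrow$(iv): If $c$ is a common point and $y$ is a cycle,
then $\frac12\sum_i\|y_i-y_{i+1}\|^2
=\sum_i\pair{y_{i+1}-y_i}{c-y_i}\leq0$.

It remains to disprove (iii) and (iv) when (i) fails, and we may take
$m=3$. Let $a=(a_1,a_2,a_3)$ be as in Lemma~\ref{l:triangle}. By linear
independence, there exists $c\in X$ such that
\begin{equation}
(\forall i\in\{1,2,3\})\quad\pair{J(a_i-a_{i+1})}{c-a_i}=1.
\end{equation}
Set $C_i=[a_i,c]$. For $x$ near $a_{i+1}$ we have
$\pair{J(a_i-x)}{c-a_i}>0$, and hence $P_ix=a_i$ by \eqref{e:proj}.
Thus $a$ is a nonconstant cycle, and it is isolated in
$\cyc(C_1,C_2,C_3)$. Since $c$ is a common point and $(c,c,c)$ is
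another cycle, both (iii) and (iv) fail.
\end{proof}

\section{Every Lipschitz map is a product of three projections}
\label{sec:3}

In $\ell_p$ spaces the effect of one sweep can be prescribed. Two of
the three sets used for this purpose are affine copies of the domain.

\begin{theorem}
\label{t:universal}
Let $p\in\left]1,+\infty\right[\smallsetminus\{2\}$, let
$K\subset\RR^d$ be nonempty, compact, and convex, and let
$F\colon K\to K$ be Lipschitz. In
$\ell_p^{2d+1}=\RR^d\times\RR^d\times\RR$, set
$C_1=K\times\{0\}\times\{0\}$. Then there exist compact convex sets
$C_2$ and $C_3$, with $C_2$ a translate of $\{(v,v,0)\mid v\in K\}$,
such that
\begin{equation}
\label{e:universal}
(\forall x\in K)\quad P_1P_2P_3(x,0,0)=(F(x),0,0).
\end{equation}
\end{theorem}
\begin{proof}
In any dimension, set $\psi=\|\cdot\|_p^p/p$ and
$D(u',u)=\psi(u')-\psi(u)-\pair{\nabla\psi(u)}{u'-u}$. Since
$\nabla\psi(u)$ is a positive multiple of $Ju$, it can replace $Ju$ in
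\eqref{e:proj}. By Taylor's formula there is a constant $\kappa\geq1$,
depending only on $p$, such that
\begin{equation}
\label{e:taylor}
\kappa^{-1}\gamma^{p-2}\|u'-u\|_2^2\leq D(u',u)
\leq\kappa\gamma^{p-2}\|u'-u\|_2^2
\end{equation}
whenever $\gamma>0$ and all the coordinates of $u$ and $u'$ lie in
$[\gamma/2,2\gamma]$.

Write $\one=(1,\ldots,1)\in\RR^d$. For positive parameters $\alpha$,
$\beta$, $R$ and for $x\in K$, set
\begin{equation}
u(x)=\alpha\one+\frac x2,\qquad
w(x)=\beta\one+2F(x)-\frac x2,\qquad
t(x)=\big(R+\|u(x)\|_p^p-\|w(x)\|_p^p\big)^{1/p}.
\end{equation}
We abbreviate the values at $x$ by $u,w,t$ and those at another point
$x'\in K$ by $u',w',t'$. For all large $\alpha$ and $\beta$,
\eqref{e:taylor} applies to $(u',u)$ with $\gamma=\alpha$ and to
$(w',w)$ with $\gamma=\beta$. Since $p\neq2$, we can at the same time
make $(\alpha/\beta)^{p-2}$ as large as we wish. As $F$ is Lipschitz,
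we can therefore fix $\alpha$, $\beta$, and $\theta>0$ such that
\begin{equation}
(\forall x,x'\in K)\quad D(u',u)-D(w',w)\geq\theta\|x'-x\|_2^2.
\end{equation}
The function $\|u(\cdot)\|_p^p-\|w(\cdot)\|_p^p$ is bounded and
Lipschitz on $K$. Hence, as $R\to+\infty$, we have $t/R^{1/p}\to1$ and
$|t'-t|=O(R^{1/p-1})\|x'-x\|_2$, uniformly on $K$. Using
\eqref{e:taylor} with $\gamma=R^{1/p}$ gives
$D(t',t)=O(R^{-1})\|x'-x\|_2^2$. We fix $R$ so large that
\begin{equation}
\label{e:three}
(\forall x,x'\in K)\quad D(u',u)-D(w',w)-D(t',t)\geq0.
\end{equation}

Now define
\begin{equation}
y(x)=\Big(\frac x2-\alpha\one,\,w(x),\,t(x)\Big),\quad
C_3=\conv y(K),\quad
C_2=\big\{(v,v+(\beta-\alpha)\one,0)\mid v\in K\big\}.
\end{equation}
Then $y(x)-(x,0,0)=(-u,w,t)$ and $y(x')-y(x)=(u'-u,w'-w,t'-t)$.
Moreover, $\psi(t)+\psi(w)-\psi(u)=R/p$ does not depend on $x$.
Consequently,
\begin{align}
\big\langle\nabla\psi\big(y(x)-(x,0,0)\big),y(x')-y(x)\big\rangle
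&=-\pair{\nabla\psi(u)}{u'-u}+\pair{\nabla\psi(w)}{w'-w}
+t^{p-1}(t'-t)\nonumber\\
&=D(u',u)-D(w',w)-D(t',t)\geq0.
\end{align}
This inequality extends from the points $y(x')$ to their convex hull,
so that $P_3(x,0,0)=y(x)$.

Next, the $p$th power of the distance from $y(x)$ to the point of
$C_2$ with parameter $v$ is
\begin{equation}
\Big\|v-\Big(\frac x2-\alpha\one\Big)\Big\|_p^p
+\Big\|v-\Big(2F(x)-\frac x2+\alpha\one\Big)\Big\|_p^p+t(x)^p.
\end{equation}
By symmetry and strict convexity, it is minimal at the midpoint
$v=F(x)$, which lies in $K$. Thus
$P_2y(x)=(F(x),F(x)+(\beta-\alpha)\one,0)$, and the projection of this
point onto $C_1$ is $(F(x),0,0)$.
\end{proof}

\begin{corollary}
Let $p\in\left]1,+\infty\right[\smallsetminus\{2\}$. Then the
following hold.
\begin{enumerate}
\item Every nonempty compact set $S\subset\RR^d$ is homeomorphic to
the set of cycles of three compact convex subsets of $\ell_p^{2d+1}$.
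\item In $\ell_p^3$ there are two segments $C_1,C_2$ and a compact
convex set $C_3$ such that $P_1P_2P_3$ has an orbit which is dense in
$C_1$, as well as periodic orbits of every period. In particular, no
function on $C_1$ decreases strictly under every sweep that moves its
argument.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Fix $s_0\in S$. Following Robbins \cite{Rob}, take $K=\conv S$
and $F(x)=x+\min\{1,\dist(x,S)\}(s_0-x)$. This map is Lipschitz and
its set of fixed points is $S$. By \eqref{e:universal} and the
continuity of the projections, $(y_1,y_2,y_3)\mapsto y_1$ is a
homeomorphism from $\cyc(C_1,C_2,C_3)$ onto
$S\times\{0\}\times\{0\}$.

(ii): Take $K=[0,1]$ and the tent map $F(x)=1-|2x-1|$.
\end{proof}

\section{A negative answer to the second part of Question~\ref{q:1}}
\label{sec:4}

The set $C_3$ in Theorem~\ref{t:universal} has no short description in
general, and one projection onto it may reveal global information
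about $F$. Lower bounds therefore call for another construction. The
one below uses only Lemma~\ref{l:triangle}, and so it applies beyond
$\ell_p$.

Let $E$ be $\RR^r$ equipped with a smooth strictly convex norm
$|\cdot|$, let $q\in\left]1,+\infty\right[$, and let $X_n$ be $E^n$
equipped with the norm $(\sum_{k=1}^n|u_k|^q)^{1/q}$. The choice
$E=\RR$ gives $\ell_q^n$. We assume in this section that
\begin{equation}
\label{e:noneuclid}
q\neq2\quad\text{or}\quad E\text{ is not Euclidean.}
\end{equation}
Then $X_3$ is not Euclidean. Since $X_{3n}$ is the $\ell_q$ sum of $n$
copies of $X_3$, and since $X_n$ embeds isometrically in $X_{n+1}$, we
may replace $E$ by $X_3$ in the proofs. We thus suppose that $E$
satisfies the assumptions of Lemma~\ref{l:triangle}.

Set $\psi=|\cdot|^q/q$. The map $\nabla\psi$ is continuous, odd, and
positively homogeneous of degree $q-1$, and $\nabla\psi(u)$ is a
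positive multiple of $Ju$. Lemma~\ref{l:triangle} yields
$a_1,a_2,a_3,e\in E$ such that $\pair{\nabla\psi(a_i-a_{i+1})}{e}>0$
for $i\in\{1,2,3\}$. After perturbing and rescaling these vectors, we
may assume that they are nonzero with integer coordinates, that
$|e|\geq1$, and that the three pairings exceed $1$. By continuity and
homogeneity there exists $\rho>0$ such that, for every $i$, every
$\sigma\in\RR$, and every $u\in E$,
\begin{equation}
\label{e:sign}
|\sigma|\geq1\;\text{ and }\;|u-\sigma(a_i-a_{i+1})|\leq\rho
\quad\Rightarrow\quad
\operatorname{sign}(\sigma)\,\pair{\nabla\psi(u)}{e}\geq1.
\end{equation}
In words, when three points form a translate of the triangle
$\sigma(a_1,a_2,a_3)$, each of them gets closer to the next one by
moving in the same direction $-\operatorname{sign}(\sigma)e$. This
cannot happen in a Hilbert space. We use one such triangle for each
coordinate of a vector field $G$. Further coordinates force the three
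points to copy one another, as in imitation games \cite{MT}.

Let $B\geq d\geq1$ be integers. Call a pair of maps
\begin{equation}
G\colon[0,1]^d\to[-B,B]^d\quad\text{and}\quad
g\colon[0,1]^d\to[1,B]
\end{equation}
\emph{admissible} if both are $B$-Lipschitz for the supremum norms and
all the functions $g\pm G_k$ are convex. In this case
\begin{equation}
\label{e:Q}
Q=\big\{(x,s,t)\in[0,1]^d\times\RR^d\times\RR\;\big|\;
g(x)+\|s-G(x)\|_\infty\leq t\leq B\big\}
\end{equation}
is compact and convex, because
$g(x)+\|s-G(x)\|_\infty=\max_{k,\pm}(g(x)\pm G_k(x)\mp s_k)$. It
contains every point $(x,G(x),g(x))$, and $\|s\|_\infty\leq2B$ on $Q$.
Set
\begin{equation}
\label{e:param}
M=B^{\lceil3q\rceil+1},\qquad\Lambda=MB^4,\qquad
\varepsilon=\Lambda^{-\lceil1/(q-1)\rceil}.
\end{equation}
For $i\in\{1,2,3\}$, define an injective linear map
$Y_i\colon\RR^{2d+1}\to X_{2d+3}$ and a set $C_i$ by
\begin{equation}
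\label{e:Y}
Y_i(x,s,t)=\Big((\Lambda x_ke)_{1\leq k\leq d},\;
(Mx_ke+s_ka_i)_{1\leq k\leq d},\;
(\delta_{ij}B^2te)_{1\leq j\leq3}\Big),\qquad C_i=Y_i(Q),
\end{equation}
where $\delta_{ij}$ is the Kronecker symbol. The maps $Y_i$ do not
depend on $(G,g)$. Both $1/\varepsilon$ and the norms of the points of
$C_i$ are bounded by a polynomial in $B$.

\begin{lemma}
\label{l:encode}
There exists an integer $B_0$, depending only on $q$, $E$, and the
vectors $a_i,e$, with the following property. Let
$B\geq\max\{d,B_0\}$, let $(G,g)$ be admissible, let $(y_1,y_2,y_3)$ be
an $\varepsilon$-cycle of the sets \eqref{e:Y}, and write
$y_1=Y_1(x,s,t)$. Then, for every $k\in\{1,\ldots,d\}$,
\begin{equation}
\label{e:decode}
G_k(x)\geq1\;\Rightarrow\;x_k\leq1/B
\qquad\text{and}\qquad
G_k(x)\leq-1\;\Rightarrow\;x_k\geq1-1/B.
\end{equation}
\end{lemma}
\begin{proof}
The constants in $O(\cdot)$ depend only on $q$, $E$, and $a_i,e$.
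Write
\begin{equation}
y_i=Y_i(x^i,s^i,t^i)\quad\text{and}\quad
P_iy_{i+1}=Y_i(\hat x^i,\hat s^i,\hat t^i),
\end{equation}
so that $x=x^1$. Up to an additive constant,
$\|Y_i(\xi,\sigma,\tau)-y_{i+1}\|^q/q$ equals
\begin{equation}
\label{e:f}
f_i(\xi,\sigma,\tau)=
\sum_{k=1}^d\psi\big(\Lambda(\xi_k-x_k^{i+1})e\big)
+\sum_{k=1}^d\psi\big(u_k^i(\xi,\sigma)\big)+\psi(B^2\tau e),
\end{equation}
where $u_k^i(\xi,\sigma)=M(\xi_k-x_k^{i+1})e+\sigma_ka_i
-s_k^{i+1}a_{i+1}$. Thus $\hat\omega^i=(\hat x^i,\hat s^i,\hat t^i)$
minimizes the continuously differentiable function $f_i$ over $Q$.

\emph{Step 1: the three points have almost the same parameter $x$.}
We have $f_i(\hat\omega^i)\leq f_i(x^{i+1},s^{i+1},t^{i+1})
=O(dB^q+B^{3q})=O(B^{3q})$. Therefore
$\Lambda\|\hat x^i-x^{i+1}\|_\infty=O(B^3)$. On the other hand, since
$\|y_i-P_iy_{i+1}\|\leq\varepsilon$ and $|e|\geq1$,
\begin{equation}
\label{e:close}
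\Lambda\|\hat x^i-x^i\|_\infty\leq\varepsilon.
\end{equation}
Hence the six points $x^i,\hat x^i$ lie within $O(1/(MB))$ of $x$ in
the supremum norm. In particular,
\begin{equation}
\label{e:ubound}
\|\sigma\|_\infty\leq2B\quad\Rightarrow\quad
|u_k^i(\hat x^i,\sigma)|=O(B).
\end{equation}

\emph{Step 2: the projections lie on the graph of $(G,g)$.}
Set $\Delta=\hat t^i-g(\hat x^i)$, so that
$\Delta\geq\|\hat s^i-G(\hat x^i)\|_\infty$. Replace $\hat\omega^i$ by
$(\hat x^i,G(\hat x^i),g(\hat x^i))\in Q$. The first sum in
\eqref{e:f} does not change. By \eqref{e:ubound}, the second increases
by at most $O(dB^{q-1})\Delta=O(B^q)\Delta$. Since $g\geq1$ and
$|e|\geq1$, the last term decreases by at least $B^{2q}\Delta$. For
large $B$, minimality forces $\Delta=0$, that is,
\begin{equation}
\label{e:graph}
\hat s^i=G(\hat x^i)\quad\text{and}\quad\hat t^i=g(\hat x^i).
\end{equation}

\emph{Step 3: the $k$th triangle has size close to $G_k(x)$.}
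The second group of coordinates in \eqref{e:Y} gives
$|M(x_k^i-\hat x_k^i)e+(s_k^i-\hat s_k^i)a_i|\leq\varepsilon$. By
Step~1 and $a_i\neq0$, we get $\|s^i-\hat s^i\|_\infty=O(1/B)$.
Moreover, \eqref{e:graph} and the Lipschitz property of $G$ give
$\|\hat s^i-G(x)\|_\infty=O(1/M)=O(1/B)$. Hence, for large $B$ and for
all $i$ and $k$,
\begin{equation}
\label{e:tri}
\big|u_k^i(\hat x^i,\hat s^i)-G_k(x)(a_i-a_{i+1})\big|=O(1/B)\leq\rho.
\end{equation}

\emph{Step 4: conclusion.}
Suppose that $G_k(x)\geq1$, and choose $i$ for which $\hat x_k^i$ is
largest. By \eqref{e:close}, the number
$\lambda=\Lambda(\hat x_k^i-x_k^{i+1})$ satisfies
$\lambda\geq\Lambda(\hat x_k^{i+1}-x_k^{i+1})\geq-\varepsilon$. It
follows from \eqref{e:sign}, \eqref{e:tri}, and
$\Lambda\varepsilon^{q-1}\leq1$ that
\begin{equation}
\label{e:push}
\frac{\partial f_i}{\partial\xi_k}(\hat\omega^i)
=\Lambda\operatorname{sign}(\lambda)|\lambda|^{q-1}|e|^q
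+M\big\langle\nabla\psi\big(u_k^i(\hat x^i,\hat s^i)\big),e\big\rangle
\geq M-|e|^q.
\end{equation}
At the same point, $\partial f_i/\partial\sigma_l=O(B^{q-1})$ for
every $l$ by \eqref{e:ubound}, and
$\partial f_i/\partial\tau=O(B^{3q-1})$. Assume that $\hat x_k^i>0$,
and let $\xi$ be obtained from $\hat x^i$ by decreasing its $k$th
coordinate by a small $h>0$. Then $(\xi,G(\xi),g(\xi))\in Q$. In view
of \eqref{e:graph} and the Lipschitz bounds on $G$ and $g$,
\begin{equation}
f_i(\xi,G(\xi),g(\xi))-f_i(\hat\omega^i)
\leq h\big(-M+|e|^q+O(B^{3q})\big)+o(h)\quad\text{as }h\downarrow0.
\end{equation}
Since $M\geq B^{3q+1}$, this contradicts minimality when $B$ is large.
Thus $\hat x_k^i=0$. By the choice of $i$ we have $\hat x_k^1=0$, and
\eqref{e:close} gives $x_k\leq1/B$.

If $G_k(x)\leq-1$, choose $i$ for which $\hat x_k^i$ is smallest. Then
$\lambda\leq\varepsilon$, and the derivative in \eqref{e:push} is at
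most $|e|^q-M$. Increasing the $k$th coordinate shows in the same way
that $\hat x_k^i=1$, whence $x_k\geq1-1/B$.
\end{proof}

We first consider algorithms that can solve variational problems over
the sets at unit cost.

\begin{definition}
A \emph{convex query} consists in choosing a differentiable, strictly
convex, and coercive function $\Phi\colon X_n^m\to\RR$ and receiving
the exact solution to
\begin{equation}
\underset{y_1\in C_1,\ldots,\,y_m\in C_m}{\text{minimize}}\;\;
\Phi(y_1,\ldots,y_m).
\end{equation}
A \emph{query algorithm} accesses the sets only through convex
queries. It may choose them adaptively and at random, and its other
computations are unrestricted.
\end{definition}

Metric and Euclidean projections of arbitrary points onto the sets are
convex queries. The model therefore contains relaxed, averaged, and
extrapolated projection methods, and the projected gradient methods of
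\cite[Section~3]{BCC}. We shall use the following lower bound, due to
Hirsch, Papadimitriou, and Vavasis \cite{HPV} for deterministic
algorithms and to Babichenko \cite{Bab} for randomized ones.

\begin{fact}
\label{f:brouwer}
There exist positive constants $L$, $\varepsilon_0$, and $\gamma_0$
such that the following holds for all large $d$. Suppose that an
algorithm, given access to the values of any map
$F\colon[0,1]^d\to[0,1]^d$ which is $L$-Lipschitz for
$\|\cdot\|_\infty$, finds with probability at least $2/3$ a point $x$
such that $\|x-F(x)\|_\infty\leq\varepsilon_0$. Then it evaluates $F$
at least $2^{\gamma_0d}$ times in the worst case.
\end{fact}

\begin{theorem}
\label{t:query}
Suppose that \eqref{e:noneuclid} holds and let $m\geq3$. There exist
$b>0$ and $\gamma>0$ such that the following holds for all large $n$.
Suppose that a query algorithm finds an $n^{-b}$-cycle, with
probability at least $2/3$, for every family of $m$ nonempty polytopes
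in the unit ball of $X_n$. Then it makes at least $2^{\gamma n}$
convex queries in the worst case.
\end{theorem}
\begin{proof}
Let $F$ be as in Fact~\ref{f:brouwer}. We encode $F$ by polytopes, and
then show that a convex query can be answered exactly with few
evaluations of $F$. Constants in $O(\cdot)$ do not depend on $d$ or
$F$.

\emph{Step 1: the polytopes.}
Fix an integer $\nu\geq(L+2)/\varepsilon_0$. Let $\mathcal A$ be the
set of the $O(d^2)$ affine forms $x_k-j/\nu$ and $x_k-x_l-j/\nu$, where
$k<l$ and $j\in\{-\nu,\ldots,\nu\}$. Their zero sets cut $[0,1]^d$ into
the $\nu^dd!$ simplices of the standard (Kuhn) triangulation of the
grid of mesh $1/\nu$. The vertices of such a simplex are obtained from
one grid point by increasing the $d$ coordinates by $1/\nu$, one after
another.

At each grid point, round the value of $F$ down to the grid. Let
$\widetilde F$ be the piecewise affine interpolant of these values.
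Then $\widetilde F$ maps $[0,1]^d$ to itself and
$\|\widetilde F(x)-F(x)\|_\infty\leq(L+1)/\nu$. Set
\begin{equation}
G(x)=\nu\big(x-\widetilde F(x)\big)\quad\text{and}\quad
g(x)=1+2\nu^2\sum_{\ell\in\mathcal A}|\ell(x)|.
\end{equation}
At grid points, $G_k$ takes integer values in $[-\nu,\nu]$. Its
partial derivatives on each simplex are therefore bounded by $2\nu^2$
in absolute value.

Consider a common facet of two simplices, contained in $\{\ell=0\}$
with $\ell\in\mathcal A$, and cross it towards $\{\ell>0\}$. Since
$G_k$ is continuous, its gradient jumps by $\theta\nabla\ell$ for some
$\theta\in\RR$, and $|\theta|\leq4\nu^2$ because one entry of
$\nabla\ell$ equals $1$. The gradient of $g$ jumps by
$4\nu^2\nabla\ell$. Hence $g\pm G_k$ is convex along generic segments
and, by continuity, on $[0,1]^d$. Thus $(G,g)$ is admissible for an
integer $B=O(d^2)$, independent of $F$, with
$B\geq\max\{d,B_0,\nu\}$. The set $Q$ in \eqref{e:Q} is a polytope.
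Define $C_1,C_2,C_3$ by \eqref{e:Y}, and set $Y_i=Y_3$ and $C_i=C_3$
for $i>3$.

From an $\varepsilon/m$-cycle we can read off a point $x$ satisfying
\eqref{e:decode}. If $|G_k(x)|<1$, then
$|x_k-\widetilde F_k(x)|<1/\nu$. If $G_k(x)\geq1$, then
$0\leq\widetilde F_k(x)\leq x_k\leq1/\nu$. If $G_k(x)\leq-1$, then
$1-1/\nu\leq x_k\leq\widetilde F_k(x)\leq1$. Altogether,
\begin{equation}
\label{e:fixed}
\|x-F(x)\|_\infty\leq(L+2)/\nu\leq\varepsilon_0.
\end{equation}

\emph{Step 2: separation.}
A convex piecewise affine function is the maximum of its pieces. Hence
$Q$ is defined by $x\in[0,1]^d$, $t\leq B$, and the inequalities
$A(x)\mp s_k\leq t$, where $A$ is the affine function that agrees with
$g\pm G_k$ on one of the simplices. Such an inequality is determined
by the simplex, the index $k$, the sign, and $d+1$ integers in
$[-\nu,\nu]$. Therefore the inequalities defining $Q^m$ belong to a
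list $\mathcal L$ of size $2^{O(d\log d)}$ which does not depend on
$F$.

Given $(x,s,t)$ with $x\in[0,1]^d$, evaluate $F$ at the vertices of one
simplex containing $x$. This decides whether $(x,s,t)\in Q$ and, if
not, produces a violated defining inequality. If $x\notin[0,1]^d$, no
evaluation is needed. The same task for $Q^m$ thus costs at most
$m(d+1)$ evaluations.

\emph{Step 3: exact answers to convex queries.}
Set $N=m(2d+1)$. Answering a query $\Phi$ amounts to finding the
minimizer $\omega^*$ over $Q^m$ of
$f=\Phi\circ(Y_1\times\cdots\times Y_m)$, which is differentiable,
strictly convex, and coercive on $\RR^N$. By the optimality conditions
and Carath\'eodory's theorem, $\omega^*$ also minimizes $f$ subject to
at most $N$ of the defining inequalities. Let $Z$ be the set of the
minimizers of $f$ subject to the consistent subfamilies of
$\mathcal L$ with at most $N$ members. Then $Z$ is known without
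evaluating $F$, it contains $\omega^*$, and
$\log\operatorname{card}Z=O(d^2\log d)$.

We now run a cutting plane method based on centerpoints, as in
\cite{BO}. By the centerpoint theorem \cite{Rad}, there exists
$\omega\in\RR^N$ such that every closed half-space containing $\omega$
contains at least a fraction $1/(N+1)$ of $Z$. Apply Step~2 to
$\omega$.
\begin{itemize}
\item If $\omega$ violates a defining inequality $\ell\leq0$ of $Q^m$,
delete from $Z$ all $z$ such that $\ell(z)\geq\ell(\omega)$. This does
not delete $\omega^*$.
\item If $\omega\in Q^m$, record $\omega$ and delete all $z$ such that
$\pair{\nabla f(\omega)}{z-\omega}\geq0$. By strict convexity, this
deletes $\omega^*$ only if $\omega^*=\omega$.
\end{itemize}
Repeat with the remaining set. Each round removes at least a fraction
$1/(N+1)$ of it, so it is empty after $O(d^3\log d)$ rounds. By then
$\omega^*$ has been recorded, and it is the recorded point at which
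$f$ is least. Hence $O(d^5)$ evaluations of $F$ answer the query.

\emph{Step 4: conclusion.}
Take the largest $d$ such that $2d+3\leq n$, and divide the sets by a
fixed power of $B$ so that they lie in the unit ball of $X_n$. For a
suitable $b$, an $n^{-b}$-cycle of the rescaled sets gives an
$\varepsilon/m$-cycle of the original ones. An algorithm making at
most $T$ convex queries then finds a point satisfying \eqref{e:fixed}
with $O(d^5T)$ evaluations of $F$. The result follows from
Fact~\ref{f:brouwer}.
\end{proof}

The difficulty persists when the sets are given explicitly. Denote by
$\textsc{Cycle}_m(E,q)$ the following problem: given $n$, a rational
$\varepsilon>0$, and $m$ nonempty polytopes in $X_n$ described by
rational linear inequalities, find a rational $\varepsilon$-cycle. We
reduce from the problem \textsc{Pure-Circuit} of Deligkas, Fearnley,
Hollender, and Melissourgos \cite{DFHM}.

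\begin{fact}
\label{f:pure}
The following problem is PPAD-complete. We are given nodes
$1,\ldots,d$ and gates of the two types below, each node being an
output of exactly one gate. The task is to find
$z\in\{0,1,\bot\}^d$ that satisfies all the gates.
\begin{enumerate}
\item {\rm NOR}, with inputs $j,k$ and output $l$: if $z_j=z_k=0$, then
$z_l=1$; if $z_j=1$ or $z_k=1$, then $z_l=0$.
\item {\rm PURIFY}, with input $j$ and outputs $k,l$: at least one of
$z_k,z_l$ lies in $\{0,1\}$; if $z_j\in\{0,1\}$, then $z_k=z_l=z_j$.
\end{enumerate}
\end{fact}

\begin{theorem}
\label{t:ppad}
Suppose that \eqref{e:noneuclid} holds and let $m\geq3$. Then
$\textup{\textsc{Cycle}}_m(E,q)$ is PPAD-hard, even if the polytopes
lie in the unit ball and $1/\varepsilon$ is bounded by a polynomial
in $n$.
\end{theorem}
\begin{proof}
Given an instance of the problem in Fact~\ref{f:pure}, define an affine
map $G$ by
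\begin{equation}
\begin{cases}
G_l(x)=6(x_j+x_k)-3&\text{for each NOR gate,}\\
G_k(x)=2-6x_j\;\text{ and }\;G_l(x)=4-6x_j
&\text{for each PURIFY gate.}
\end{cases}
\end{equation}
With $g=1$ and $B=\max\{d,B_0,20\}$, the pair $(G,g)$ is admissible.
The set $Q$ is defined by $4d+1$ linear inequalities, and the maps
$Y_i$ have integer matrices with entries bounded by a polynomial in
$d$. Inequalities describing the sets \eqref{e:Y} can therefore be
computed in polynomial time. We pass to $m$ sets and rescale as in the
preceding proof.

A solution to the resulting instance gives a rational point $x$
satisfying \eqref{e:decode}. Set $z_k=0$ if $x_k\leq1/20$, $z_k=1$ if
$x_k\geq19/20$, and $z_k=\bot$ otherwise. Then $G_k(x)\geq1$ implies
$z_k=0$, and $G_k(x)\leq-1$ implies $z_k=1$.

At a NOR gate, $G_l(x)\leq-1$ if both inputs are $0$, and
$G_l(x)\geq1$ if one of them is $1$. At a PURIFY gate, $G_k(x)$ and
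$G_l(x)$ are both at least $1$ if $z_j=0$, and both at most $-1$ if
$z_j=1$. Moreover, $G_k(x)\leq-1$ if $x_j\geq1/2$, and $G_l(x)\geq1$
if $x_j\leq1/2$, so that one output always lies in $\{0,1\}$. Thus $z$
satisfies all the gates.
\end{proof}

\begin{remark}
Theorem~\ref{t:ppad} also bears on nonconvex functionals. Finding an
approximate stationary point over a polytope of an efficiently
computable function with an efficiently computable Lipschitz gradient
belongs to the class PLS of local search problems \cite{FGHS}. Unless
$\mathrm{PPAD}\subset\mathrm{PLS}$, one cannot construct from the sets,
in polynomial time, such a function whose approximate stationary
points all yield approximate cycles.
\end{remark}

\begin{remark}
Take $q=2$ and let $E$ be non-Euclidean but $(1+\delta)$-isomorphic to
a Euclidean space. Then every $X_n$ is $(1+\delta)$-isomorphic to a
Euclidean space, and Theorems~\ref{t:query} and~\ref{t:ppad} apply.
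The tractability of the Hilbertian problem can thus be destroyed by a
change of norm which is arbitrarily small, uniformly in the dimension.
\end{remark}

\section{Related algorithms and the classification in $\ell_p^n$}
\label{sec:5}

We conclude with the matching positive statements. Their proofs use
standard tools of convex optimization.

\begin{theorem}
Fix a rational $p\in\left]1,+\infty\right[$ and an integer $m\geq2$,
and consider the problem $\textup{\textsc{Cycle}}_m(\RR,p)$ of finding
an $\varepsilon$-cycle of $m$ polytopes in $\ell_p^n$.
\begin{enumerate}
\item If $m=2$ or $p=2$, it can be solved in polynomial time.
Moreover, for compact convex sets and a starting point in the unit
ball, the method of periodic projections produces an
$\varepsilon$-cycle within $O(\varepsilon^{-\max\{p,2\}})$ projections,
independently of $n$.
\item If $m\geq3$ and $p\neq2$, it is PPAD-complete. Moreover, for
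some $b>0$, finding an $n^{-b}$-cycle of polytopes in the unit ball
requires $2^{\Omega(n)}$ convex queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\varkappa=\max\{p,2\}$. The modulus of convexity of $\ell_p$ at
$t\in[0,2]$ is at least $c_pt^\varkappa$ for some $c_p>0$ \cite{Han}.
Let $C$ be compact and convex, let $y\in C$, and suppose that
$\|y-x\|\leq R$. Both $y$ and $P_Cx$ lie in the ball of center $x$ and
radius $\|y-x\|$, and their midpoint lies in $C$. Therefore
\begin{equation}
\label{e:uc}
c_p\|y-P_Cx\|^\varkappa
\leq R^{\varkappa-1}\big(\|y-x\|-\dist(x,C)\big).
\end{equation}
We also use two classical results. Convex quadratic programs with
rational data can be solved exactly in polynomial time \cite{KTK}. The
$\ell_p$ norm of a rational affine map can be minimized over a
rational polytope, to within $\eta$, in time polynomial in the size of
the data and in $\log(1/\eta)$ \cite{GLS}. The approximate minimizer
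can be taken rational and feasible, by a final Euclidean projection.

(i): Suppose that $m=2$. By \eqref{e:uc}, a pair which minimizes
$\|y_1-y_2\|$ over $C_1\times C_2$ to within
$c_p\varepsilon^\varkappa R^{1-\varkappa}$ is an $\varepsilon$-cycle,
where $R$ bounds the diameter of $C_1\cup C_2$. Now let
$(x_k)_{k\in\NN}$ be a sequence of alternating projections in the unit
ball. For $k\geq1$, \eqref{e:uc} yields
\begin{equation}
c_p\|x_k-x_{k+2}\|^\varkappa\leq2^{\varkappa-1}
\big(\|x_k-x_{k+1}\|-\|x_{k+1}-x_{k+2}\|\big).
\end{equation}
Summing, we find $k=O(\varepsilon^{-\varkappa})$ such that
$\|x_k-x_{k+2}\|\leq\varepsilon$. Then $x_k$ and $x_{k+1}$ form an
$\varepsilon$-cycle.

Suppose that $p=2$. Write $C_1\times\cdots\times C_m=\{y\mid Ay\leq c\}$
and $Sy=(y_i-y_{i+1})_{1\leq i\leq m}$. By \eqref{e:proj}, $y$ is a
cycle if and only if there exists $\mu$ such that
\begin{equation}
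\label{e:kkt}
Ay\leq c,\qquad\mu\geq0,\qquad Sy+A^\top\mu=0,
\end{equation}
and $\pair{\mu}{c-Ay}=0$. Under \eqref{e:kkt}, the quantity
$\pair{\mu}{c-Ay}$ is nonnegative and equals
$\pair{\mu}{c}+\frac12\sum_i\|y_i-y_{i+1}\|^2$. Minimizing it is a
convex quadratic program, which gives an exact cycle. Next, set
$T=P_1\cdots P_m$ and let $\overline x$ be a fixed point of $T$. The
firm nonexpansiveness of the projections and the Cauchy--Schwarz
inequality give
$\|x-Tx\|^2\leq m(\|x-\overline x\|^2-\|Tx-\overline x\|^2)$. Hence one
of the first $O(\varepsilon^{-2})$ sweeps starts at a point $x$ such
that $\|x-Tx\|\leq\varepsilon$. Since $P_m$ is nonexpansive, the $m$
points produced by that sweep form an $\varepsilon$-cycle.

(ii): In view of Theorems~\ref{t:query} and~\ref{t:ppad}, only
membership in PPAD remains. Fix a rational cube containing all the
sets. By \eqref{e:uc}, each $P_ix$ can be approximated by a rational
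point of $C_i$, to any given number of digits, in polynomial time.
Taking $y=P_ix'$ in \eqref{e:uc} and using
$\|P_ix'-x\|-\dist(x,C_i)\leq2\|x-x'\|$, we see that $P_i$ is
$1/\varkappa$-H\"older on the cube, with a constant of polynomial bit
length. Since $m$ is fixed, $T=P_1\cdots P_m$ has the same two
properties, with exponent $1/\varkappa^m$.

Given $\eta>0$, interpolate approximate values of $T$ on the Kuhn
triangulation of a sufficiently fine grid. We obtain a piecewise
affine self-map of the cube, uniformly within $\eta$ of $T$, whose
evaluation time and the logarithm of whose Lipschitz constant are
polynomial in the size of the data and in $\log(1/\eta)$. Finding a
point which such a map moves by at most $\eta$ is a problem in PPAD
\cite{EY,Pap}. Such a point satisfies $\|x-Tx\|\leq2\eta$. By H\"older
continuity, for a suitable $\eta$ of polynomial bit length, one
sufficiently accurate sweep started at $x$ gives an
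$\varepsilon$-cycle.
\end{proof}

\end{document}
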